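# Approximating Fourier Integral Operators by the FIONet: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Kothari, de Hoop and Dokmanić that their FIONet approximates Fourier integral operators with error $O(2^{-k_{\min}/2})$. The known argument depends on the action of these operators on curvelets and on a separate analysis of resampling. We need neither. After the warps are rounded to the pixel grid, a Taylor expansion in one variable approximates the integrand so accurately that the Cauchy–Schwarz inequality finishes the proof. The resulting bound is pointwise, and it holds with any power of $2^{-k_{\min}}$.

## 1 Introduction

We prove by elementary means that the FIONet of Kothari, de Hoop and Dokmanić [1] approximates the operators of wave-based imaging. This network splits an image into directional frequency bands, filters each band, warps it according to its direction, and adds the results with spatial weights. It is modeled on a Fourier integral operator (FIO),

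$$
F[u](y)=\frac1{(2\pi)^2}\int_{\mathbb R^2}a(y,\xi)\,e^{iS(y,\xi)}\,\hat u(\xi)\,d\xi .
$$

Theorem 1 of [1] states that, for inputs in the scales $k_{\min}\le k\le k_{\max}$ seen by the network, suitable weights $\Theta$ achieve

$$
\|F[u]-\mathrm{FIONet}_\Theta[u]\|=O(2^{-k_{\min}/2})\,\|u\|. \tag{1}
$$

### 1.1 Our results

The difficulty in (1) is to add up the errors from different bands. A second-order expansion of the phase leaves an error $2^{-k/2}$ in the integrand at scale $k$, whereas Cauchy–Schwarz over that scale loses a factor $2^k$. One therefore has to show that the errors are almost orthogonal, which is where curvelet theory enters.

We observe that the error can be lowered to $2^{-mk}$, for any fixed $m$, at the cost of only a constant factor in the number of channels. Orthogonality then becomes unnecessary. We also route every point to a pixel center, so that resampling is exact, and absorb the rounding offset into the same expansion.

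This proves (1), with a better rate, from Taylor's formula, Fourier series and Cauchy–Schwarz. Each module keeps the role assigned to it in [1], and the filters can be chosen independently of $F$.

### 1.2 Relation to prior work

The only earlier proof of (1) that we know is the sketch in [1, Appendix B]. It treats the modules using universal approximation [2], a Lipschitz estimate and a polyphase matrix. It then invokes the box algorithm [3], its discretization analysis [4], and the curvelet approximation theorem of de Hoop, Smith, Uhlmann and van der Hilst [5, Theorem 4.1]. We use none of these results.

Several of our ideas are borrowed. Linearizing the phase on parabolic boxes is due to Seeger, Sogge and Stein [6]. The closest work to ours is that of Candès, Demanet and Ying [7], who separate the remaining factor pointwise using the exponential series. Their Theorem 1 discards the cubic part of the phase, and their Theorem 2 keeps higher terms for analytic phases. The rank $k/\log k$ appears in [5]. Rounding to a grid and expanding the offset is a device from nonuniform FFTs [8, 9]. Our U-Net is the polyphase construction of [1], described as a rearrangement of pixels as in [10].

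## 2 Fourier integral operators on parabolic boxes

The output variable $y$ ranges over a compact set $D$. The phase $S$ is real, smooth for $\xi\ne0$, and positively homogeneous of degree one in $\xi$. The amplitude is a classical symbol of order zero. All we use is that there are $a_j$, smooth for $\xi\neq0$ and homogeneous of degree $-j$, such that for each $m$

$$
\Big|a(y,\xi)-\sum_{0\le j<m}a_j(y,\xi)\Big|\le C|\xi|^{-m},\qquad y\in D,\ \xi\ne0. \tag{2}
$$

This includes the homogeneous amplitudes used with the box algorithm [11]. Nonclassical symbols are covered by Theorem 1(b) and Appendix B.

Fix an integer $m\ge2$. Constants may depend on $m$, $a$, $S$, $D$ and the fixed geometric data $\kappa,Q,d$ introduced below. They never depend on the box, $k_{\min}$, $k_{\max}$, the pixel size, $y$ or $u$.

### 2.1 Box filters and box coordinates

For a unit vector $\nu$ and a scale $k\ge1$, introduce coordinates $(s,t)$ by

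$$
\xi=2^ks\,(\nu+\omega t\,\nu^\perp),\qquad \omega=2^{-k/2}.
$$

The box $B_{\nu,k}$ of the dyadic parabolic tiling has length about $2^k$ and width about $2^{k/2}$. For a fixed $\kappa\ge1$, it lies in the region

$$
\Omega_\kappa=\{(s,t):\ \kappa^{-1}\le s\le\kappa,\ |st|\le\kappa\}.
$$

The filters $\hat\chi^2_{\nu,k}\ge0$ are supported in these boxes and belong to a partition of unity. Put

$$
\hat u_{\nu,k}=\hat\chi^2_{\nu,k}\hat u,\qquad \Pi u=\sum_{\nu,k}u_{\nu,k}.
$$

All such sums run over the boxes with $k_{\min}\le k\le k_{\max}$. The network receives only these $u_{\nu,k}$, so (1) concerns inputs with $\Pi u=u$.

### 2.2 Geometry: the linear part of the phase

The warp in direction $\nu$ is $T_\nu(y)=\partial_\xi S(y,\nu)$. Euler's identity gives $S(y,\nu)=\langle T_\nu(y),\nu\rangle$. By Taylor's formula,

$$
S(y,\nu+\tau\nu^\perp)=\langle T_\nu(y),\nu+\tau\nu^\perp\rangle+\tau^2g(\tau),
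$$

where $g$ is smooth, uniformly for $y\in D$, all $\nu$ and bounded $\tau$. For a point $x$, put $\delta=2^k(T_\nu(y)-x)$. Homogeneity gives the exact identity

$$
S(y,\xi)-\langle x,\xi\rangle=st^2g(\omega t)+s\langle\delta,\nu+\omega t\nu^\perp\rangle . \tag{3}
$$

### 2.3 Separated representations of high accuracy

For $\rho\ge1$, let

$$
n_k(\rho)=\left\lceil\frac{4mk}{\log_2(2\rho k)}\right\rceil .
$$

**Lemma 1.** *There is a list of $R_k\le C\,n_k(1)\,n_k(\rho)$ monomials $s^{p_r}t^{q_r}$, depending only on $m,k,\rho$, with integer exponents satisfying $q_r\ge0$ and $|p_r|+q_r\le Cn_k(1)$, for which the following holds. If $y\in D$ and $|x-T_\nu(y)|=O(2^{-k}/\rho)$, then there are numbers $\alpha^{(r)}$ with $\sum_r|\alpha^{(r)}|\le C$ and*

$$
a(y,\xi)\,e^{i(S(y,\xi)-\langle x,\xi\rangle)}=\sum_{r=1}^{R_k}\alpha^{(r)}s^{p_r}t^{q_r}+O(2^{-mk})\qquad\text{on }B_{\nu,k}.
$$

*Proof.* By (2) and (3), the left side is within $O(2^{-mk})$ of

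$$
b(\omega)=\sum_{0\le j<m}\omega^{2j}s^{-j}a_j(y,\nu+\omega t\nu^\perp)\,
\exp\!\Big(ist^2g(\omega t)+is\langle\delta,\nu+\omega t\nu^\perp\rangle\Big).
$$

Regard $\omega\in[0,1]$ as a free variable. Since $|\delta|\le C/\rho$, each derivative of $b$ is uniformly bounded. Expand at $\omega=0$ through order $2m-1$ and evaluate at $\omega=2^{-k/2}$. By the chain rule,

$$
b=e^{ig(0)st^2}\,e^{i\langle\delta,\nu\rangle s}\,P(s,s^{-1},t)+O(2^{-mk}), \tag{4}
$$

where $P$ is a polynomial with bounded coefficients and with degree bounded in terms of $m$.

It remains to truncate the two exponential series. Let $v$ be real with $|v|\le V/\rho$, and put $n=n_k(\rho)$ and $X=2\rho k$. Then $\rho n\ge 2mX/\log_2X\ge\sqrt X$, so

$$
\Big|e^{iv}-\sum_{j<n}\frac{(iv)^j}{j!}\Big|
\le\frac{|v|^n}{n!}
\le\Big(\frac{eV}{\sqrt n}\Big)^n(\rho n)^{-n/2}
\le C_VX^{-n/4}\le C_V2^{-mk}.
$$

We may thus keep $n_k(\rho)$ terms of the second exponential in (4). The same estimate with $\rho=1$ lets us keep $n_k(1)$ terms of the first. Multiplying out gives the list of monomials. The absolute values of their coefficients sum to at most $Ce^{|g(0)|+|\delta|}\le C$. ∎

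## 3 The FIONet and its approximation theorem

### 3.1 The pixel grid

The network must see the data that $F$ transports to $D$. We therefore fix a margin $d>0$ and a square window $Q$ containing $D$ and the $2d$-neighborhood of every $T_\nu(D)$. An image given on a smaller square is extended by zero.

Divide $Q$ into $M\times M$ pixels of side $h$, with $M$ a power of two, and let $G$ be the set of their centers. Write the sampling density as

$$
h^{-1}=\rho\,\kappa\,2^{k_{\max}},
$$

where $\rho\ge1$ is the oversampling factor.

### 3.2 The three modules

We use the architecture for which (1) is stated in [1].

- A U-Net $f_H$ maps the samples of all the $u_{\nu,k}$ on $G$ to $R$ images $w^{(r)}_{\nu,k}$ per box. It uses $3\times3$ filters, ReLU activations, regular downsampling, upsampling by zero insertion, and a linear last layer.
- A fully connected ReLU routing network $f_T$ maps $(y,\nu)$ to a point of the plane. The medium is fixed, so we omit its latent code.
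- A multiplication layer $f_A$ has weights $\alpha^{(r)}_{\nu,k}(y)$.

The output is

$$
\mathrm{FIONet}_\Theta[u](y)=\sum_{\nu,k}\sum_{r=1}^R\alpha^{(r)}_{\nu,k}(y)\,w^{(r)}_{\nu,k}\big(f_T(y,\nu)\big),
$$

with bilinear interpolation between pixel centers. A complex channel is stored as two real channels.

### 3.3 Approximating FIOs

**Theorem 1.** *For all $1\le k_{\min}\le k_{\max}$ and every grid as above, there are weights $\Theta$ such that*

$$
\big|F[\Pi u](y)-\mathrm{FIONet}_\Theta[u](y)\big|\le C\,2^{-(m-1)k_{\min}}\|u\|_{L^2} \tag{5}
$$

*for all $u\in L^2(\mathbb R^2)$ and $y\in G\cap D$. The U-Net has at most $\log_2M$ downsampling steps. The weights can be chosen in either of two ways.*

*(a) The routing network returns a pixel center nearest to $T_\nu(y)$. The U-Net returns $R_k\le Cn_k(1)n_k(\rho)$ convolutions of each $u_{\nu,k}$, with filters independent of $F$. In particular, $R_k=O_\varepsilon(k/\log 2k)$ if $\rho\ge2^{\varepsilon k_{\max}}$ for any fixed $\varepsilon>0$, and $R_k=O((k/\log 2k)^2)$ for every $\rho\geq1$.*

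*(b) If the modules need not play these roles, then $R=1$ suffices, for every $\rho\ge1$ and every symbol $a\in S^0_{1,0}$.*

Take $m=2$ and $\Pi u=u$. Since $Q$ is bounded, (5) implies (1) in the norm $\|v\|_G^2=h^2\sum_{y\in G\cap D}|v(y)|^2$. Appendix B gives the same conclusion in $L^2(D)$.

Part (a) is the theorem as intended in [1], with its modules and its rank $k/\log k$. That paper requires an oversampling factor without specifying it. Its factor must also grow with the accuracy, because interpolating midway between two pixels changes a wave of the finest scale by a relative amount of order $\rho^{-2}$. Part (b) shows that (1), as a statement about the existence of weights, holds with a fixed factor too.

The proof is in Appendix A.

## 4 Conclusion and future work

The approximation property of the FIONet follows from a pointwise expansion of the integrand. The proof of Theorem 1 does not even need the warps to be invertible. We leave open whether the convolutional construction in (a) can attain rank $k/\log k$ with a bounded oversampling factor.

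## Appendix A: Proof of Theorem 1

For (a), we choose (i) the routing network, (ii) the multipliers and (iii) the U-Net, and then estimate the error.

**Part (i).** For $y\in D$, let $x_\nu(y)\in G$ be a pixel center nearest to $T_\nu(y)$. The routing network has finitely many inputs $(y,\nu)$ with $y\in G\cap D$. Choose a linear functional that takes distinct values on them, and interpolate $x_\nu(y)$ piecewise linearly in this one variable. The result is a ReLU network with one hidden layer and $f_T(y,\nu)=x_\nu(y)$. At a pixel center, bilinear interpolation just reads the pixel.

**Part (ii).** Since $|x_\nu(y)-T_\nu(y)|\le h\le2^{-k}/\rho$, Lemma 1 applies with $x=x_\nu(y)$. We take its coefficients as the weights $\alpha^{(r)}_{\nu,k}(y)$. We set $R=\max_kR_k$ and give unused channels weight zero.

**Part (iii).** We turn the monomials into finite filters, and the filters into a U-Net. For a filter $\vartheta$ on $h\mathbb Z^2$, write

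$$
(\vartheta*w)(x)=\sum_z\vartheta(z)w(x-z),\qquad \hat\vartheta(\xi)=\sum_z\vartheta(z)e^{-i\langle z,\xi\rangle}.
$$

**Lemma 2.** *Let $\ell=2m+5$, and let $f(s,t)$ be smooth on $\Omega_{2\kappa}$. For each box of the network there is a filter $\vartheta$, supported in $|z|\le d$, such that*

$$
|\hat\vartheta(\xi)-f(s,t)|\le C2^{-(m+1)k}\|f\|_{C^\ell}\qquad\text{on }B_{\nu,k}.
$$

*Proof.* Fix a smooth cutoff $\psi$ that equals $1$ on $\Omega_\kappa$ and is supported inside $\Omega_{2\kappa}$. View $\psi f$ as a function of $\xi$, and let $\varphi$ be its inverse Fourier transform.

The support of $\psi f$ has area $O(2^{3k/2})$. Each $\xi$-derivative gains a factor $2^{-k/2}$, because $s=2^{-k}\langle\xi,\nu\rangle$ and $st=2^{-k/2}\langle\xi,\nu^\perp\rangle$. Integrating by parts $\ell$ times gives

$$
|\varphi(z)|\le C2^{(3-\ell)k/2}\|f\|_{C^\ell}|z|^{-\ell}=C2^{-(m+1)k}\|f\|_{C^\ell}|z|^{-\ell}.
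$$

The support also lies in $|\xi|\le3\kappa2^k<\pi/h$. Hence the Fourier series of $\psi f$ on $[-\pi/h,\pi/h]^2$ is $\sum_{z\in h\mathbb Z^2}h^2\varphi(z)e^{-i\langle z,\xi\rangle}$. Keep the terms with $|z|\le d$, and use $h^2\sum_{|z|>d}|z|^{-\ell}\le C$ to bound the rest. ∎

The monomials of Lemma 1 have $C^\ell$ norm at most $C^{n_k(1)}$. This is $O(2^k)$ because $n_k(1)=o(k)$. Lemma 2 therefore gives filters, independent of $F$, with

$$
\hat\vartheta^{(r)}_{\nu,k}(\xi)=s^{p_r}t^{q_r}+O(2^{-mk})\qquad\text{on }B_{\nu,k}. \tag{6}
$$

**Lemma 3.** *Let $K=2^J\le M$. A U-Net with $J$ downsampling steps computes exactly any zero-padded multichannel convolution whose filters extend at most $K$ pixels in each direction. If $K=M$, it computes any linear map between stacks of $M\times M$ images.*

*Proof.* Four shifts followed by downsampling move the pixels of each $2\times2$ block into four channels. Upsampling, shifting back and adding undo this. All these shifts are $3\times3$ filters.

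After $J$ downward steps, each site holds a $K\times K$ block. The desired convolution computes each output block from the surrounding $3\times3$ array of input blocks, by the same linear rule at every site. It is thus a single $3\times3$ multichannel convolution. If $K=M$, there is only one site, and any linear map is a $1\times1$ convolution. In both cases, $J$ upward steps put the pixels back in place.

To pass through an activation, carry $w$ as the pair $\mathrm{ReLU}(w),\mathrm{ReLU}(-w)$, and let the next layer take the difference. Give skip connections weight zero. ∎

As in [1], the innermost layer has $O(K^2)$ channels per image. Since $d/h\le M$, Lemma 3 lets us take $w^{(r)}_{\nu,k}=\vartheta^{(r)}_{\nu,k}*u_{\nu,k}$.

**The error.** Evaluating $w^{(r)}_{\nu,k}$ at $x_\nu(y)$ uses only samples inside $Q$. Indeed, if $h\le d$ they lie within $2d$ of $T_\nu(y)$, and if $h>d$ the filter is supported at $z=0$. Fourier inversion therefore gives

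$$
F[\Pi u](y)-\mathrm{FIONet}_\Theta[u](y)=\frac1{(2\pi)^2}\int\sum_{\nu,k}E_{\nu,k}(y,\xi)\,\hat\chi^2_{\nu,k}(\xi)\,\hat u(\xi)\,d\xi,
$$

where

$$
E_{\nu,k}(y,\xi)=a(y,\xi)e^{iS(y,\xi)}-e^{i\langle x_\nu(y),\xi\rangle}\sum_r\alpha^{(r)}_{\nu,k}(y)\,\hat\vartheta^{(r)}_{\nu,k}(\xi).
$$

By Lemma 1, including its bound on $\sum_r|\alpha^{(r)}|$, and by (6), we have $|E_{\nu,k}|\le C2^{-mk}\le C|\xi|^{-m}$ on $B_{\nu,k}$. The functions $\hat\chi^2_{\nu,k}$ sum to at most $1$ and vanish for $|\xi|<2^{k_{\min}}/\kappa$. By Cauchy–Schwarz and Plancherel, the error is at most

$$
C\Big(\int_{|\xi|\ge2^{k_{\min}}/\kappa}|\xi|^{-2m}\,d\xi\Big)^{1/2}\|u\|_{L^2}\le C\,2^{-(m-1)k_{\min}}\|u\|_{L^2}. \tag{7}
$$

This proves (a).

**Proof of (b).** Here $a\in S^0_{1,0}$, so $|\partial_\xi^\beta a|\le C_\beta(1+|\xi|)^{-|\beta|}$ for $y\in D$. Fix $y\in G\cap D$. By (3), the function $a(y,\xi)e^{i(S(y,\xi)-\langle x_\nu(y),\xi\rangle)}$ has bounded $C^\ell$ norm in $(s,t)\in\Omega_{2\kappa}$. Apply Lemma 2 directly to it, obtaining a filter $\vartheta_{\nu,k,y}$. The computation leading to (7) shows that

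$$
v(y)=\sum_{\nu,k}(\vartheta_{\nu,k,y}*u_{\nu,k})(x_\nu(y))
$$

approximates $F[\Pi u](y)$ with the bound (5). The image $v$, extended by zero to $G$, is linear in the input samples. By Lemma 3, the U-Net can output it in one channel. Take $f_T(y,\nu)=y$, and give this channel multiplier $1$ and all others multiplier $0$. ∎

## Appendix B: Other norms and symbols

The following two supplements to Theorem 1(a) are not used in its proof.

**The norm of $L^2(D)$.** Appendix B of [1] lets $y$ vary continuously, with the multipliers being functions on $D$. In each pixel that meets $D$, choose a point $y'\in D$, and make $f_T$ return $x_\nu(y')$ at the center of that pixel. Precede $f_T$ by a ReLU layer that applies a continuous piecewise linear staircase to each coordinate of $y$. Choose the staircase to send every pixel, except for a thin frame, to its center.

Off the frames, $|f_T(y,\nu)-T_\nu(y)|\le Ch$, so Lemma 1 applies and (5) follows as before. On the frames, set the multipliers to zero. The error there is $|F[\Pi u](y)|\le C2^{k_{\max}}\|u\|_{L^2}$, by Cauchy–Schwarz. If the frames have small enough area, the bound in (5) thus holds in $L^2(D)$.

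**Nonclassical lower-order terms.** Suppose that the $T_\nu$ are diffeomorphisms, as in [1], so that $|T_\nu(y)-T_\nu(y')|\ge c|y-y'|$ on $D$. Then (1) remains true, with the same weights, when any $\tilde a\in S^{-1/2}_{1,0}$ is added to $a$. This is the standard $TT^*$ estimate (compare [12, Chapter IX]), which we include for completeness.

Split $\tilde a$ smoothly into pieces $\tilde a_j$ supported where $|\xi|\asymp2^j$, and let $F_j$ be the corresponding operators. The kernel of $F_jF_j^*$ is

$$
\frac1{(2\pi)^2}\int e^{i(S(y,\xi)-S(y',\xi))}\,\tilde a_j(y,\xi)\,\overline{\tilde a_j(y',\xi)}\,d\xi .
$$

After the substitution $\xi=2^j\zeta$, the phase has gradient at least $c2^j|y-y'|$, and all its derivatives are $O(2^j|y-y'|)$. Three integrations by parts bound the kernel by $C2^j(1+2^j|y-y'|)^{-3}$.

Schur's test gives $\|F_j\|\le C2^{-j/2}$ as a map into $L^2(D)$. It gives the same bound for $\|\cdot\|_G$ when $2^jh\le C$. Only the indices $k_{\min}-C\le j\le k_{\max}+C$ act on $\Pi u$, and their norms sum to $O(2^{-k_{\min}/2})$.
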